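# Uniform limits of gains processes under constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the closure, for uniform convergence in probability, of any family of semimartingales on a finite horizon which contains zero, is stable under predictable switching and is closed for the Emery topology. No convexity, lower bound or absence of arbitrage is assumed. Either semimartingales form a meagre part of the closure, or the closure is obtained by mixing drifts and adding continuous monotone processes carried by two random closed sets. This yields a necessary and sufficient condition for Mémin's closedness theorem to hold in the uniform topology. For a continuous integrator, it is the condition of no unbounded profit with bounded risk. For a Lévy integrator, it is a sector condition on the characteristic exponent, which some martingales violate and some subordinators satisfy.

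*MSC:* 60H05; 60G48; 60G51; 91G10; 93E20

*Keywords:* Emery topology; Uniform convergence in probability; Convex and state constraints; Upper variation process; Sector condition

## 1. Introduction

An investor who tracks a benchmark $\Phi$ over a period $[0,T]$ faces the problem

$$\text{minimize over } X\in\mathscr X:\qquad E\Big[\sup_{t\le T}|X_t-\Phi_t|\wedge1\Big],\tag{1.1}$$

where $\mathscr X$ is the family of gains processes allowed by the constraints. The value of (1.1) is zero exactly when $\Phi$ lies in the closure $\overline{\mathscr X}$ of $\mathscr X$ for uniform convergence in probability (ucp). Which processes are these, and when do they all belong to $\mathscr X$?

The question is suggested by Mnif and Pham (2001). Their theory of optimization under constraints requires $\mathscr X$ to be closed for the topology of Emery (1979). However, the distance displayed in their formula (2.2) contains no supremum over integrands, and it metrizes ucp convergence. Emery's distance is clearly the intended one. Still, (1.1) and their American constraint both involve only the size of paths, so one may ask whether the literal reading makes any difference.

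It does, even for martingales. Let $S_t=t-N_t$, with $N$ a standard Poisson process. Let $\theta^k_t=k$ when the fractional part of $kt$ is less than $1/k$, and $\theta^k_t=0$ otherwise. With probability tending to one, $\theta^k$ misses every jump of $N$. Hence $\int\theta^k\,dS$ converges in ucp to the riskless gain $t$, which is not an integral of $S$.

Closedness for the Emery topology is well understood. Mémin (1980) proved it for the space of all stochastic integrals, and Czichowsky and Schweizer (2011) gave the exact condition for constrained integrands. For weaker modes of convergence, the available results mostly concern wealth processes bounded from below in a viable market, see Delbaen and Schachermayer (1994), Föllmer and Kramkov (1997) and Kardaras (2013). The closest is Theorem 3.3 of Cuchiero and Teichmann (2015), which builds on Mémin and Słomiński (1991). Under convexity and no unbounded profit with bounded risk (NUPBR), it upgrades ucp convergence of $1$-admissible gains to Emery convergence when the limit has a maximal terminal value. For continuous integrators, Kardaras (2019) shows that NUPBR is necessary and sufficient for the integrals to be parametrized by their covariations, and our criterion for continuous unconstrained markets is close to his. Černý and Ruf (2021, Appendix B) discuss the difficulties caused by summing jumps in the ucp sense. We know of no description of $\overline{\mathscr X}$, and of no general criterion for $\overline{\mathscr X}=\mathscr X$.

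We provide both, for every Emery-closed family which contains zero and is stable under predictable switching. The tool is the upper variation process of Föllmer and Kramkov (1997), applied to the drift penalized by a multiple of the variance. Where it explodes for every penalty, arbitrarily large gains (or losses) can be produced with arbitrarily small quadratic variation. If finitely many dates separate the explosions of the two signs, a ucp limit is a relaxed element of $\mathscr X$ plus monotone processes living on the explosion sets. Otherwise, a generic limit is not a semimartingale. In both cases, membership in $\overline{\mathscr X}$ is decided by a condition on jumps and a local condition.

Section 2 introduces the singular sets, and Section 3 computes them in models from finance and insurance. Section 4 constructs approximations. In Section 5 we state the main theorem and derive closedness criteria, including one for the American constraint. The theorem is proved in Section 6.

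## 2. The closure problem

We work on a complete probability space $(\Omega,\mathscr F,P)$ with a filtration $(\mathscr F_t)_{0\le t\le T}$ under the usual conditions, where $T<\infty$. Let $\mathbb D$ be the space of real adapted RCLL processes starting from $0$, and $\mathscr S$ the subspace of semimartingales. We write $X^*=\sup_t|X_t|$, $\zeta\cdot X=\int\zeta\,dX$ and

$$\|X\|_u=E[X^*\wedge1],\qquad \|X\|_s=\sup\{\|\zeta\cdot X\|_u:\ \zeta\text{ predictable},\ |\zeta|\le1\}.$$

These define the ucp topology on $\mathbb D$ and the Emery topology on $\mathscr S$, and both spaces are complete. The supremum may be restricted to simple integrands, so $\|\cdot\|_s$ is lower semicontinuous on $\mathscr S$ for the ucp topology.

A process $B$ of finite variation is identified with its measure, and $|B|$ is its variation process. If $B$ is predictable, then $\|B\|_s=E[|B|_T\wedge1]$. Limits of random variables are in probability unless stated otherwise. Standard facts on semimartingales are taken from Jacod and Shiryaev (2003).

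Throughout, $\mathscr X\subset\mathscr S$ satisfies:

**(SW)** $0\in\mathscr X$, and $1_D\cdot X^1+1_{D^c}\cdot X^2\in\mathscr X$ for all $X^1,X^2\in\mathscr X$ and all predictable sets $D$.

**(CP)** $\mathscr X$ is closed for $\|\cdot\|_s$.

Its closure in $(\mathbb D,\|\cdot\|_u)$ is denoted by $\overline{\mathscr X}$. We call $\mathscr X$ *predictably convex* if it contains all processes

$$\zeta\cdot X^1+(1-\zeta)\cdot X^2,\qquad X^1,X^2\in\mathscr X,\quad\zeta\text{ predictable with values in }[0,1].\tag{2.1}$$

The *relaxed family* $\mathscr X^r$ is the Emery closure of the set of those processes (2.1) for which $X^1-X^2$ is continuous and of finite variation. It contains $\mathscr X$, with equality in the predictably convex case.

**Remark 2.1.** Mnif and Pham require convexity only up to a nondecreasing process, which does not by itself imply (SW). Their five models do satisfy (SW) once the reference element $\tilde X^0$ is subtracted.

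Let $h(x)=(-1)\vee(x\wedge1)$. For $X\in\mathscr S$, the process $X^h=X-\sum_{t\le\cdot}(\Delta X_t-h(\Delta X_t))$ has a canonical decomposition

$$X^h=M(X)+B(X),$$

with $M(X)$ a local martingale and $B(X)$ predictable of finite variation. Let $C(X)$ be the compensator of $[X^h]$, and put $H(X)=|B(X)|+C(X)$. Dropping the argument $X$, we have

$$d\langle M\rangle\le dC,\qquad d\langle[X^h]-C\rangle\le dC,\qquad(\Delta B)^2\le\Delta C\le1.\tag{2.2}$$

The maps $B$ and $C$ are not linear, but they commute with the switching operation in (SW).

For $n\ge1$ and each sign, consider the random measure

$$\mu_n^\pm(X)=\big(\pm\, dB(X)-n\,dC(X)\big)^+.$$

An open interval $J\subset(0,T)$ is called *rational* if its endpoints lie in $T\mathbb Q$. For such $J$, the *penalized upper variations* of $\mathscr X$ are

$$G_n^\pm(J)=\operatorname*{ess\,sup}_{X\in\mathscr X}\ \mu_n^\pm(X)(J)\in[0,\infty].\tag{2.3}$$

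For any other open interval, we take the supremum over its rational subintervals. These quantities decrease with $n$. The following notions are defined for each $\omega$.

- An open interval $J$ is *$\pm$-singular* if $G_n^\pm(J)=\infty$ for all $n$.
- The closed set $\Sigma^\pm$ consists of all $t\in[0,T]$ such that $(t-\varepsilon,t+\varepsilon)\cap(0,T)$ is $\pm$-singular for every $\varepsilon>0$.
- An open interval is *tame* if finitely many points cut it into open intervals none of which is singular for both signs. The empty interval is tame.

Let $\mathscr I_c(\Sigma)$ be the set of continuous nondecreasing $V\in\mathbb D$ such that $dV$ is carried by the random set $\Sigma$. Our first candidate for the closure is

$$\mathscr X^\sharp=\mathscr X^r+\mathscr I_c(\Sigma^+)-\mathscr I_c(\Sigma^-).\tag{2.4}$$

## 3. Examples

Here we compute the singular sets of several models. The consequences are drawn in Section 5.

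### 3.1. Constrained stochastic integrals

Let $S$ be an $\mathbb R^d$-valued semimartingale and $K\subset\mathbb R^d$ a closed set containing $0$. With $L(S)$ the set of predictable $S$-integrable processes, put

$$\mathscr X(S,K)=\{\theta\cdot S:\ \theta\in L(S)\text{ with values in }K\}.$$

Condition (SW) is clear. Condition (CP) holds for $K=\mathbb R^d$ (Mémin, 1980), and for every closed $K$ when $d=1$ (Czichowsky and Schweizer, 2011). In other cases we assume it.

Let $(b,c,F)$ be the differential characteristics of $S$ with respect to a predictable nondecreasing process $A$. Then $dB(\theta\cdot S)=b_t(\theta_t)\,dA_t$ and $dC(\theta\cdot S)=q_t(\theta_t)\,dA_t$, where

$$b_t(\theta)=\theta'b_t+\int\big(h(\theta'x)-\theta'x1_{|x|\le1}\big)F_t(dx),\qquad q_t(\theta)=\theta'c_t\theta+\int h(\theta'x)^2F_t(dx).$$

These functionals appear in the description of $L(S)$ by Kwapień and Woyczyński (1991). We have

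$$G_n^\pm(J)=\int_J\ \sup_{\theta\in K}\big(\pm b_t(\theta)-nq_t(\theta)\big)\,dA_t.\tag{3.1}$$

The inequality $\le$ is obvious. For the converse, switch optimally among the first $j$ points of a dense sequence in $K$, let $j\to\infty$, and use the continuity of $b_t(\cdot)$ and $q_t(\cdot)$.

### 3.2. Continuous prices

Let $S$ be continuous and $K=\mathbb R^d$. The integrand in (3.1) equals $\lambda_t'c_t\lambda_t/(4n)$ if $b_t=c_t\lambda_t$, and is infinite if $b_t$ is not in the range of $c_t$.

Now let $S=W+\int\lambda\,dt$, with $W$ a real Brownian motion, and forbid short sales by taking $K=[0,\infty)$. Then

$$G_n^\pm(J)=\frac1{4n}\int_J(\lambda_t^\pm)^2\,dt.\tag{3.2}$$

### 3.3. Lévy prices

Let $S$ be a Lévy process with $E[e^{i\theta'S_t}]=e^{-t\psi(\theta)}$, and take $A_t=t$. Put $\Psi(\theta)=\int_0^1\operatorname{Re}\psi(r\theta)\,dr$. The functions $1-(\sin u)/u$ and $h(u)^2$ are comparable, hence so are $\Psi$ and $q$. Since $|\sin u-h(u)|\le2h(u)^2$, we also have $|b(\theta)+\operatorname{Im}\psi(\theta)|\le2q(\theta)$. By (3.1), no interval is $\pm$-singular if

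$$\sup_{\theta\in K}\ \frac{\mp\operatorname{Im}\psi(\theta)}{1+\Psi(\theta)}<\infty,\tag{3.3}$$

and otherwise every nonempty interval is $\pm$-singular.

### 3.4. Large investor and consumption

Let $W$ be a $d$-dimensional Brownian motion. Let $\lambda$ and $\sigma$ be predictable, with $\sigma$ invertible and $\int_0^T(|\lambda|^2+|\sigma^{-1}|^2)\,dt<\infty$ a.s. Let $f$ be Lipschitz with $f(0)=0$. Consider the gains

$$\int\theta'\sigma\,(dW+\lambda\,dt)+\int f(\theta)\,dt,\tag{3.4}$$

where $\theta$ is predictable and $K$-valued, with $\int_0^T|\sigma'\theta|^2dt<\infty$. Along an Emery convergent sequence, $\sigma'\theta^k$ is Cauchy in $L^2(dt)$ in probability, which gives (CP). Two gains differ by a process of finite variation only if their portfolios agree, so $\mathscr X^r=\mathscr X$. The absolute value of the drift is at most $|\sigma'\theta|$ times a fixed process with square integrable paths. Thus $\Sigma^+=\Sigma^-=\emptyset$.

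If consumption at an arbitrary nonnegative integrable rate may be subtracted from (3.4), then (CP), $\mathscr X^r=\mathscr X$ and $\Sigma^+=\emptyset$ persist, but $\Sigma^-=[0,T]$.

### 3.5. Reinsurance

Let $S_t=\beta t-\delta N_t$, where $N$ is a Poisson process of intensity $\pi$ and $\beta,\delta,\pi>0$. Then $b(\theta)=\beta\theta-\pi h(\delta\theta)$ and $q\le\pi$. Hence $\Sigma^+$ is empty if $K$ is bounded above, and equals $[0,T]$ otherwise. The same holds for $\Sigma^-$ with "bounded below". The model of Mnif and Pham is the case $K=[0,1]$.

## 4. Approximation by almost riskless gains

The first lemma is essentially known, see Mémin and Słomiński (1991). We include its short proof.

**Lemma 4.1.** *Let $(X^k)$ be a sequence in $\mathscr S$.*

(1) *$[X^k]_T\to0$ if and only if $C(X^k)_T\to0$. In this case $\|X^k-B(X^k)\|_s\to0$.*

(2) *Suppose that $X^k\to X$ in ucp and that $H(X^k)_T$ is bounded in probability. Then $X\in\mathscr S$, $C(X^k-X)_T\to0$, and $|B(X^k-X)|_T$ is bounded in probability.*

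**Proof.** (1) The process $[X^h]$ and its compensator have jumps at most $1$, so Lenglart's inequality applies in both directions between them. Moreover, $X=X^h$ as soon as $[X]_T<1$ or $[X^h]_T<1$. This gives the equivalence. The last assertion follows from

$$P[(\zeta\cdot M(X))^*>\varepsilon]\le\eta/\varepsilon^2+P[C(X)_T\ge\eta],\qquad|\zeta|\le1,\quad\varepsilon,\eta>0.\tag{4.1}$$

(2) The variation of $X^k-(X^k)^h$ is at most $2(X^k)^*[(X^k)^h]_T$, which is bounded in probability by Lenglart's inequality. With (4.1), this shows that the variables $(\zeta\cdot X^k)^*$, $|\zeta|\le1$, are bounded in probability. Passing to the limit for simple $\zeta$, the Bichteler–Dellacherie theorem gives $X\in\mathscr S$. Thus $Z^k=X^k-X$ is bounded in $\mathscr S$.

Choose $\varepsilon_k\to0$ with $P[(Z^k)^*>\varepsilon_k]\to0$. Outside these events, $Z^k_-\cdot Z^k$ is an integral of $Z^k$ with integrand bounded by $\varepsilon_k$. Hence $[Z^k]_T=(Z^k_T)^2-2(Z^k_-\cdot Z^k)_T\to0$. By (1), $C(Z^k)_T\to0$ and $B(Z^k)$ is bounded in $\mathscr S$. □

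**Lemma 4.2.** *For each $n$ and each sign, there is a sequence $(U^j)$ in $\mathscr X$ such that*

$$\pm\,dB(U^j)\ge n\,dC(U^j),\qquad|\Delta B(U^j)|\le1/n,\tag{4.2}$$

*and such that $\mu_n^\pm(U^j)$ increases to a random measure which a.s. agrees with $G_n^\pm$ on all open intervals.*

**Proof.** Choose $X^0=0,X^1,X^2,\dots$ in $\mathscr X$ along which the countably many essential suprema (2.3) are realized. Choose $\varepsilon_i>0$ so small that $A=\sum_i\varepsilon_iH(X^i)$ is a.s. finite. Let $b^i,c^i$ be predictable densities of $B(X^i),C(X^i)$ with respect to $A$.

Let $U^j$ follow $X^i$ on the set where $i$ is the first maximizer of $\pm b^i-nc^i$ over $0\le i\le j$. Then $U^j\in\mathscr X$ and

$$\pm\,dB(U^j)-n\,dC(U^j)=\max_{i\le j}(\pm b^i-nc^i)\,dA\ge0.$$

The limit of these measures agrees with $G_n^\pm$ on rational intervals, hence on all open intervals. Finally, $(\Delta B)^2\le\Delta C\le|\Delta B|/n$ for $U^j$, by (2.2). □

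We also write $G_n^\pm$ for the limit measure. Its atoms are at most $1$. By compactness, the closure of a $\pm$-singular interval meets $\Sigma^\pm$. By outer regularity, for each $X\in\mathscr X$ we have a.s.

$$\mu_n^\pm(X)\le G_n^\pm\quad\text{as measures on every open interval }J\text{ with }G_n^\pm(J)<\infty.\tag{4.3}$$

**Lemma 4.3.** *For $X,X^0\in\mathscr S$,*

$$dH(X)\le6\,dH(X-X^0)+6\,dH(X^0),\tag{4.4}$$

$$\mu_{6n}^\pm(X-X^0)\le\mu_n^\pm(X)+6n\,dH(X^0).\tag{4.5}$$

*If $X^0\in\mathscr X$, the family $\mathscr X-X^0$ satisfies* (SW) *and* (CP), *and has a.s. the same singular intervals as $\mathscr X$.*

**Proof.** The number $|h(x+z)-h(x)-h(z)|$ is at most $1$ and vanishes when $|x|,|z|\le1/2$. It is therefore at most $4(h(x)^2+h(z)^2)$. Also $|h(x+z)|\le|h(x)|+|h(z)|$. Taking compensators, with $Z=X-X^0$, we get

$$d|B(X)-B(Z)-B(X^0)|\le4\,dC(Z)+4\,dC(X^0),\qquad dC(X)\le2\,dC(Z)+2\,dC(X^0).$$

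This gives (4.4), and also

$$\pm\,dB(Z)\le\mu_n^\pm(X)+d|B(X^0)|+(2n+4)\big(dC(Z)+dC(X^0)\big),$$

which implies (4.5). So an interval which is singular for $\mathscr X-X^0$ is singular for $\mathscr X$. The converse follows by translating back. Conditions (SW) and (CP) are immediate. □

**Lemma 4.4.** *Let $0\le s<t\le T$ and $\delta>0$, and let $\xi$ be a finite $\mathscr F_s$-measurable variable. There exist $Y\in\mathscr X$ and $V\in\mathbb D$, both constant on $[0,s]$ and on $[t,T]$, with $V$ taking values between $0$ and $\xi$, such that outside an event of probability at most $\delta$:*

(a) *$[Y]_T+(Y-V)^*\le\delta$;*

(b) *$V_t=\xi$ if $(s,t)$ is singular for the sign of $\xi$.*

**Proof.** Suppose first that $\xi\ge0$. Given $n$, take $U=U^j$ from Lemma 4.2 for the sign $+$, and put $R=1_{(s,t]}\cdot B(U)$. For $j$ large, the probability that $(s,t)$ is $+$-singular and $R_t<\xi$ is at most $1/n$. Set

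$$D=\{(\omega,u):s<u\le t,\ R_{u-}<\xi\},\qquad Y=1_D\cdot U,\qquad V=R\wedge\xi.$$

By (4.2), $V\le B(Y)\le V+1/n$ and $C(Y)_T\le(\xi+1)/n$. By Lemma 4.1(1), a large $n$ will do.

For general $\xi$, use this construction for $\xi^+$ and its mirror image for $-\xi^-$. The two sets $D$ are disjoint, so the results may be added. □

**Remark 4.1.** For fixed $s<t$, the event that $(s,t)$ is $\pm$-singular is, up to null sets, the largest event on which $\pm(X^k_t-X^k_s)\to\infty$ for some sequence in $\mathscr X$ with $[X^k]_T\to0$. Indeed, Lemma 4.4 provides such a sequence. Conversely, by Lemma 4.1(1), any sequence with $[X^k]_T\to0$ satisfies

$$\pm(X^k_t-X^k_s)\le G_n^\pm((s,t))+1+o_P(1).$$

In particular, $\Sigma^\pm$ is unchanged if $P$ is replaced by an equivalent measure, or $\mathscr X$ by a positive multiple of itself.

**Lemma 4.5.** *Let $\Phi\in\mathbb D$, let $0=t_0<\dots<t_m=T$, and put*

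$$w=\max_i\ \sup_{t_i\le u\le t_{i+1}}|\Phi_u-\Phi_{t_i}|.$$

*Let $\Gamma$ be the event that, for each $i$, either $\Phi$ is constant on $[t_i,t_{i+1}]$ or $(t_i,t_{i+1})$ is singular for both signs. If $\Phi$ is nondecreasing (resp. nonincreasing), only the sign $+$ (resp. $-$) is required. Then, for all $X^0\in\overline{\mathscr X}$ and $\delta>0$, there is $X^1\in\mathscr X$ with*

$$P\big[\Gamma\cap\{(X^0+\Phi-X^1)^*>2w+\delta\}\big]\le\delta.$$

**Proof.** By approximation we may take $X^0\in\mathscr X$, and then $X^0=0$ by Lemma 4.3. Apply Lemma 4.4 successively on the cells, with accuracy $\delta/m$ and targets $\xi_i=\Phi_{t_i}-\sum_{l<i}V^l_{t_i}$. This gives pairs $(Y^i,V^i)$. Put $X^1=\sum_iY^i\in\mathscr X$ and $V=\sum_iV^i$. On $[t_i,t_{i+1}]$,

$$\Phi_u-V_u=(\Phi_u-\Phi_{t_i})+(\xi_i-V^i_u),$$

and the second term lies between $0$ and $\xi_i$. In particular, if $\Phi$ is monotone, all the $\xi_i$ have its sign.

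On $\Gamma$, outside the exceptional events, one of the two terms vanishes at $u=t_{i+1}$. Since $\xi_0=0$, induction gives $|\xi_i|\le w$. Hence $(\Phi-V)^*\le2w$, while $(X^1-V)^*\le\delta$. □

**Theorem 4.1.** *Under* (SW) *and* (CP), *$\mathscr X^\sharp\subset\overline{\mathscr X}$.*

**Proof.** The inclusion $\mathscr X^r\subset\overline{\mathscr X}$ is the chattering argument of control theory, see Warga (1972). Consider (2.1) with $X^1-X^2$ continuous, with variation process $A$. Let $D_m$ be the predictable set where $\operatorname{frac}(mA)<\zeta$.

For every Borel function $g$ with values in $[0,1]$, the indicators of $\{v:\operatorname{frac}(mv)<g(v)\}$ converge weakly* to $g$ in $L^\infty(dv)$. This is the Riemann–Lebesgue lemma when $g$ takes finitely many values, and the general case follows by squeezing. After the pathwise change of variable $v=A_t$, we obtain $\big((1_{D_m}-\zeta)\cdot(X^1-X^2)\big)_t\to0$ for all $t$. The convergence is uniform in $t$ by equicontinuity. Thus (2.1) is a ucp limit of switchings, and $\mathscr X^r\subset\overline{\mathscr X}$.

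Now let $V\in\mathscr I_c(\Sigma^\pm)$. An open cell on which $V$ is not constant meets $\Sigma^\pm$, and is therefore $\pm$-singular. Apply Lemma 4.5 to $\Phi=\pm V$ and let the mesh tend to zero. This gives $\overline{\mathscr X}\pm V\subset\overline{\mathscr X}$. □

## 5. Description of the closure

We can now state our main result.

**Theorem 5.1.** *Let $\mathscr X$ satisfy* (SW) *and* (CP).

(1) *If $(0,T)$ is a.s. tame, then*

$$\overline{\mathscr X}=\mathscr X^\sharp=\mathscr X^r+\mathscr I_c(\Sigma^+)-\mathscr I_c(\Sigma^-).$$

(2) *Otherwise, the semimartingales form a meagre subset of the complete metric space $\overline{\mathscr X}$.*

(3) *In both cases, a process $X\in\mathbb D$ belongs to $\overline{\mathscr X}$ if and only if*

&emsp;(a) *$\inf_{Y\in\mathscr X}E[(\Delta X-\Delta Y)^*\wedge1]=0$, and*

&emsp;(b) *$X^\tau-X^\sigma\in\mathscr X^\sharp$ for all stopping times $\sigma\le\tau\le T$ such that $(\sigma,\tau)$ is a.s. tame.*

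We call $\mathscr X$ *dominated* if there is a predictable nondecreasing $A\in\mathbb D$ with $dB(X)\ll dA$ for all $X\in\mathscr X$. Every family in Section 3 is dominated.

**Corollary 5.1.** *Under* (SW) *and* (CP), *$\mathscr X$ is ucp-closed if and only if*

(i) *$(0,T)$ is a.s. tame,*

(ii) *$\mathscr X^r=\mathscr X$, and*

(iii) *$\mathscr X\pm\mathscr I_c(\Sigma^\pm)\subset\mathscr X$ for both signs.*

*If $\mathscr X$ is dominated,* (iii) *holds if and only if $\Sigma^+$ and $\Sigma^-$ are a.s. at most countable.*

**Proof.** The first assertion follows from Theorem 5.1 and Baire's theorem. A countable set carries no nonzero diffuse measure, so countability implies (iii).

Conversely, let $\Sigma=\Sigma^\pm$ be uncountable with positive probability. An uncountable closed set carries a diffuse probability measure. By measurable selection, there is a random diffuse measure $\nu$ carried by $\Sigma$, of mass $1$ when $\Sigma$ is uncountable and $0$ otherwise.

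The process $\ell_t=\sup(\Sigma\cap(0,t))$, with $\sup\emptyset=0$, is left-continuous. It is adapted, because $\ell_t>s$ if and only if some $\pm$-singular rational interval has its closure in $(s,t)$. Thus $\Sigma'=\{t>0:\ell_t=t\}$ is a predictable subset of $\Sigma$, and $\Sigma\setminus\Sigma'$ is countable. The dual predictable projection $V$ of $\nu$ is therefore a nonzero element of $\mathscr I_c(\Sigma)$.

For $0<p<1$, let $\phi_p$ be the distribution function of a number in $[0,1]$ whose binary digits are independent with law Bernoulli$(p)$. These functions are continuous and strictly increasing on $[0,1]$, and their measures are carried by disjoint Borel sets $E_p$. Each $\phi_p(V)$ is a nonzero element of $\mathscr I_c(\Sigma)$ carried by the predictable set $\{V\in E_p\}$. The $\sigma$-finite measure $P\otimes dA$ charges at most countably many of these sets. For any other $p$, no nonzero multiple of $\phi_p(V)$ lies in $\mathscr X$, and (iii) fails. □

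**Corollary 5.2.** *Let $S$ be an $\mathbb R^d$-valued semimartingale.*

(1) *The space $\{\theta\cdot S:\theta\in L(S)\}$ is ucp-closed if and only if*

$$\inf_{n\ge1}\int_0^T\sup_{\theta\in\mathbb R^d}\big(b_t(\theta)-nq_t(\theta)\big)\,dA_t<\infty\quad\text{a.s.}\tag{5.1}$$

*If $S$ is continuous,* (5.1) *is equivalent to NUPBR.*

(2) *Let $S$ be a Lévy process, and let $K\ni0$ be a closed convex set for which* (CP) *holds. Then $\mathscr X(S,K)$ is ucp-closed if and only if there is a constant $k$ with*

$$|\operatorname{Im}\psi(\theta)|\le k\Big(1+\int_0^1\operatorname{Re}\psi(r\theta)\,dr\Big),\qquad\theta\in K.\tag{5.2}$$

(3) *Let $S$ be a real Lévy process for which* (5.2) *fails on $K=\mathbb R$. The ucp closure of its stochastic integrals consists of all $X\in\mathbb D$ such that $\Delta X=\theta\Delta S$ for some predictable $\theta$. In particular, it contains every continuous process in $\mathbb D$.*

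**Proof.** (1) Here $G_n^+=G_n^-$. So $(0,T)$ is tame if and only if it is not singular, and then $\Sigma^\pm=\emptyset$. Apply (3.1) and Corollary 5.1. For continuous $S$, Section 3.2 turns (5.1) into the condition that $b=c\lambda$ with $\int_0^T\lambda'c\lambda\,dA<\infty$. This is known to be equivalent to NUPBR, see Kardaras (2019, Theorem 3.3).

(2) Each of $\Sigma^\pm$ is empty or equal to $[0,T]$. By Corollary 5.1, closedness means that both are empty, which is (5.2) by (3.3).

(3) No nonempty interval is tame, so only condition (a) of Theorem 5.1(3) matters. If $\Delta X=\theta\Delta S$, the integrals $(\theta1_{|\theta|\le k})\cdot S$ verify (a), since $X$ has finitely many jumps above any given size. Conversely, (a) gives integrands with $(\theta^k\Delta S-\Delta X)^*\to0$ a.s. Take $\theta=\lim_k\theta^k$ where a finite limit exists, and $\theta=0$ elsewhere. □

**Remark 5.1.** By the open mapping theorem, (5.1) is also equivalent to the equality of the two topologies on the space of integrals.

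For $K=\mathbb R$, the sector condition (5.2) holds if $S$ has a Gaussian component, is compound Poisson, or is strictly stable and not deterministic. This includes the stable subordinators, which are arbitrages. It fails for the asymmetric Cauchy processes, where $|\operatorname{Im}\psi|$ grows like $|\theta|\ln|\theta|$. It also fails for every process of finite variation with a nonzero drift $\gamma$, since $\psi(\theta)/\theta\to-i\gamma$. This includes the compensated Poisson process. A similar comparison of truncated moments governs the tightness of self-normalized sums, see Griffin (2002).

**Remark 5.2.** Consider (3.2) with a deterministic integrable $\lambda$. If $\lambda\ge0$, the family is ucp-closed if and only if there are at most countably many points near which $\lambda$ is not square integrable.

Tameness cannot be read off the sets $\Sigma^\pm$. For $0<t_0<T$, both

$$\lambda_t=\operatorname{sgn}(t-t_0)|t-t_0|^{-1/2}\qquad\text{and}\qquad\lambda_t=|t-t_0|^{-1/2}\sin(\ln|t-t_0|)$$

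give $\Sigma^+=\Sigma^-=\{t_0\}$. The first family is ucp-closed, while the second falls under Theorem 5.1(2).

**Remark 5.3.** The two readings of the closure hypothesis of Mnif and Pham agree for the gains (3.4), and for reinsurance with $K=[0,1]$. They differ in the consumption model, whose ucp closure allows every continuous nondecreasing cumulative consumption. In the unconstrained incomplete market, they agree exactly under (5.1).

We finally turn to the American constraint. For $x>0$ and $m\ge1$, put

$$\mathscr X_+(x)=\{X\in\mathscr X:x+X\ge0\},\qquad\mathscr X_m=\{X\in\mathscr X:\Delta X\ge-m\}.$$

The families $\mathscr X_m$ satisfy (SW) and (CP). Let $\Lambda$ be the set $\Sigma^-$ of $\mathscr X_1$.

**Corollary 5.3.** *Let $\mathscr X$ satisfy* (SW) *and* (CP) *and be predictably convex. Suppose that, for some $Q\sim P$ and some predictable nondecreasing $A^0\in\mathbb D$, the process $X-A^0$ is a $Q$-local supermartingale whenever $X\in\mathscr X$ is locally bounded from below. Then, for $x>0$, the ucp closure of $\mathscr X_+(x)$ is*

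$$\{X-V:\ X\in\mathscr X,\ V\in\mathscr I_c(\Lambda),\ x+X-V\ge0\}.\tag{5.3}$$

*If $\mathscr X$ is also dominated, $\mathscr X_+(x)$ is ucp-closed if and only if $\Lambda$ is a.s. at most countable.*

**Proof.** Each $X\in\mathscr X_1$ is locally bounded from below, and $X-X^h$ is nondecreasing. Computing under $Q$, we get $dB(X)\le dA^0$. By Remark 4.1, the set $\Sigma^+$ of $\mathscr X_1$ is empty. Since $\mathscr X_m/m\subset\mathscr X_1\subset\mathscr X_m$, the same remark shows that all the $\mathscr X_m$ have the same singular sets. Theorem 5.1(1) gives $\overline{\mathscr X_m}=\mathscr X_m-\mathscr I_c(\Lambda)$.

Let $X^k\in\mathscr X_+(x)$ converge to $Z$, a.s. uniformly after extraction. Put $\tau_0=0$ and

$$\tau_m=T\wedge\inf\{t:\sup_k(x+X^k_t)>m\}.$$

Then $\tau_m=T$ eventually, and $(X^k)^{\tau_m}\in\mathscr X_m$. Hence $Z^{\tau_m}\in\mathscr X-\mathscr I_c(\Lambda)$. Pasting these decompositions on the intervals $(\tau_{m-1},\tau_m]$ and using (CP), we see that $Z$ lies in (5.3).

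Conversely, let $Z=X-V$ lie in (5.3). Take $0<\varepsilon<1$ and $\eta=\varepsilon\min(1,x/2)$. By Theorem 4.1, there are $Y^k\in\mathscr X_1$ with $R^k:=\eta Y^k+(1-\varepsilon)V\to0$ in ucp. By convexity,

$$X^k:=(1-\varepsilon)X+\eta Y^k=(1-\varepsilon)Z+R^k\in\mathscr X.$$

Stop $X^k$ when $R^k$ first falls below $-\eta$. Up to and including that time, $R^k\ge-2\eta\ge-\varepsilon x$. The stopped processes therefore lie in $\mathscr X_+(x)$, and they converge to $(1-\varepsilon)Z$. Now let $\varepsilon\to0$.

If $\Lambda$ is a.s. countable, (5.3) equals $\mathscr X_+(x)$. If it is not, and $\mathscr X$ is dominated, the proof of Corollary 5.1 provides a process $-x\phi_p(V)$ in (5.3) which is not in $\mathscr X$. □

**Remark 5.4.** Closing the family and imposing the American constraint do not commute. Take the reinsurance model with $K=[0,\infty)$. Then $\mathscr X_1=\mathscr X(S,[0,1/\delta])$, so $\Lambda=\emptyset$ and $\mathscr X_+(x)$ is ucp-closed. Yet $\overline{\mathscr X}$ contains every continuous nondecreasing process in $\mathbb D$, and all of these satisfy the constraint.

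## 6. Proof of Theorem 5.1

We need four lemmas. The first expresses tameness through stopping times.

**Lemma 6.1.** *Fix $0\le s<t\le T$. For $k\ge1$, put $\tau^k_0=s$ and*

$$\tau^k_{i+1}=t\wedge\inf\big\{u\in(\tau^k_i,T]:\ G_k^+((\tau^k_i,u))\wedge G_k^-((\tau^k_i,u))>k\big\}.$$

*These are stopping times, and on each interval $(\tau^k_i,\tau^k_{i+1})$ one of $G_k^\pm$ has mass at most $k$. In particular, $(s,\tau^k_k)$ is tame. If $(s,t)$ is tame, then $\tau^k_k=t$ for all large $k$.*

**Proof.** By Lemma 4.2 and induction on $i$, the processes $u\mapsto G_k^\pm((\tau^k_i,u))$ are adapted, nondecreasing and left-continuous. This proves the first assertions.

Suppose that the points $s=s_0<\dots<s_m=t$ show $(s,t)$ to be tame. For all large $k\ge m$, each $(s_i,s_{i+1})$ has mass at most $k$ for one of $G_k^\pm$. Induction then gives $\tau^k_i\ge s_i$ for $i\le m$. □

The next estimate takes the place of the lower bound and the viability assumption used in earlier work.

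**Lemma 6.2.** *Suppose that $(0,T)$ is a.s. tame. If $(X^k)\subset\mathscr X$ converges in ucp, then $H(X^k)_T$ is bounded in probability.*

**Proof.** We start with a self-normalized bound. Let $N$ be a locally square integrable martingale with $N_0=0$ and $d\langle N\rangle\le dC$, where $C\in\mathbb D$ is predictable and nondecreasing. The process $L=(1+C)^{-2/3}\cdot N$ satisfies $\langle L\rangle_T\le3$. Integration by parts gives $N^*\le2(1+C_T)^{2/3}L^*$. By Doob's inequality,

$$E\big[(N^*)^2(1+C_T)^{-4/3}\big]\le48.\tag{6.1}$$

Apply Lemma 6.1 to $(0,T)$, and let $\kappa$ be the first $k$ with $\tau^k_k=T$. This is a finite random variable. Given $\varepsilon>0$, choose $l$ such that, for all $k\ge l$, the event

$$\Omega_k=\{(X^k-X^l)^*\le1/(48\kappa)\}$$

has probability at least $1-\varepsilon$. Fix $k\ge l$ and put $Z=X^k-X^l$. Write $M,B,C$ for $M(Z),B(Z),C(Z)$, and set

$$\eta=H(X^l)_T,\qquad N^1=h(Z^h_-)\cdot M,\qquad N^2=[Z^h]-C,\qquad\rho=\frac{M^*+(N^1)^*+(N^2)^*}{(1+C_T)^{2/3}}.$$

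By (2.2) and (6.1), $E[\rho^2]$ is bounded by a universal constant.

We now argue pathwise on $\Omega_k$, where $Z=Z^h=M+B$. For each of the $\kappa$ intervals $J=(\tau^\kappa_i,\tau^\kappa_{i+1})$, choose a sign with $G_\kappa^\pm(J)\le\kappa$. By (4.5),

$$(\pm\,dB)^+(J)\le\kappa+6\kappa\big(C(J)+H(X^l)(J)\big).$$

Moreover, $|B|(J)=2(\pm\,dB)^+(J)\mp B(J)$, and the increment $B(J)$ is at most $1+2M^*$ in absolute value. Sum over the intervals and add the $\kappa$ atoms at their right endpoints, each at most $1$. This gives

$$|B|_T\le12\kappa\,(C_T+\eta+\kappa+M^*).\tag{6.2}$$

Itô's formula for $Z^2$, the definition of $\Omega_k$ and (6.2) yield

$$C_T=Z_T^2-2N^1_T-N^2_T-2(Z_-\cdot B)_T\le1+2(N^1)^*+(N^2)^*+\tfrac12(C_T+\eta+\kappa+M^*).$$

Hence $1+C_T\le3+\eta+\kappa+4\rho(1+C_T)^{2/3}$, and so

$$(1+C_T)^{1/3}\le3+\eta+\kappa+4\rho.$$

With (6.2), this bounds $H(Z)_T1_{\Omega_k}$ in probability, uniformly in $k\ge l$. By (4.4), $\limsup_{r\to\infty}\sup_kP[H(X^k)_T>r]\le\varepsilon$, and $\varepsilon$ is arbitrary. □

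In the next proof we switch along a sequence according to its drift densities. The device goes back to Delbaen and Schachermayer (1994, Lemma 4.11), who select the larger drift. We aim instead at a prescribed cluster point.

**Lemma 6.3.** *If $(0,T)$ is a.s. tame, then $\overline{\mathscr X}\subset\mathscr X^\sharp$.*

**Proof.** Let $X^k\in\mathscr X$ converge to $X$ in ucp. By Lemmas 6.2 and 4.1, $X$ is a semimartingale. Put $Z^k=X^k-X$ and $R^k=Z^k-B(Z^k)$. By the same lemmas, we may pass to a subsequence such that

$$\sum_k\|R^k\|_s<\infty,\qquad\sum_kC(Z^k)_T<\infty\ \text{ a.s.},\qquad B(Z^k)^*\to0\ \text{ a.s.}\tag{6.3}$$

Write $B(Z^k)=a^k\cdot A$, with predictable densities $a^k$ and a common predictable nondecreasing process $A$. The variations $|B(Z^k)|_T$ are bounded in probability, so their lower limit is a.s. finite. By Fatou's lemma, $\alpha=\liminf_k|a^k|$ is a.s. $dA$-integrable.

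*Step 1. Let $\gamma$ be predictable, a.s. $dA$-integrable, and $P\otimes dA$-a.e. a cluster point of $(a^k)$. Then $\gamma\cdot A$ is continuous and $X+\gamma\cdot A\in\mathscr X$.*

By (6.3), $a^k\to0$ at every atom of $A$, which gives continuity. For $k\le m$, let $X^{k,m}\in\mathscr X$ follow $X^j$ on the set where $j$ is the first minimizer of $|a^j-\gamma|$ over $k\le j\le m$. Then

$$\|X^{k,m}-X-\gamma\cdot A\|_s\le\sum_{j\ge k}\|R^j\|_s+E\Big[1\wedge\int_0^T\min_{k\le j\le m}|a^j-\gamma|\,dA\Big].$$

Let $m\to\infty$, using dominated convergence, and then $k\to\infty$. The claim follows from (CP).

*Step 2. Put $\overline a=\limsup_ka^k$ and $\underline a=\liminf_ka^k$. Almost surely, $0\le\overline a<\infty$ holds $dA$-a.e. on $(0,T)\setminus\Sigma^+$, and $-\infty<\underline a\le0$ holds $dA$-a.e. on $(0,T)\setminus\Sigma^-$.*

Fix $\omega$ outside a null set, and let $J$ be a rational interval with $G_n^+(J)<\infty$ for some $n$. By (4.3) and (4.5), on $J$,

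$$a^k\,dA\le dG_n^++6n\,dH(X)+6n\sum_jdC(Z^j).$$

The right-hand side is a finite measure independent of $k$. So the $a^k$ have a common integrable upper bound on $J$. By the reverse Fatou lemma and (6.3), for every interval $I\subset J$,

$$\int_I\overline a\,dA\ge\limsup_k\int_Ia^k\,dA=0.$$

Thus $\overline a$ is integrable and a.e. nonnegative on $J$. Such intervals cover $(0,T)\setminus\Sigma^+$. The second assertion is symmetric.

*Step 3.* On $\{\alpha<\infty\}$, let $\beta=\alpha$ where $\alpha$ is a cluster point of $(a^k)$, and $\beta=-\alpha$ elsewhere. Put $\beta=0$ on the null set $\{\alpha=\infty\}$. Step 1 applies to $\beta$. Define

$$D=\{\beta<0\le\overline a<\infty\}\cup\{\beta>0\ge\underline a>-\infty\},$$

and let $\beta'$ equal $\overline a$ on the first set and $\underline a$ on the second. With $D_m=D\cap\{|\beta'|\le m\}$, Step 1 also applies to $\gamma_m=\beta'1_{D_m}+\beta1_{D_m^c}$.

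The processes $X+\gamma_m\cdot A$ and $X+\beta\cdot A$ thus belong to $\mathscr X$, and their difference is continuous and of finite variation. Mix them as in (2.1), with weight $\zeta=1_{D_m}\beta/(\beta-\beta')\in[0,1]$ on the first. The result is $X+(\beta1_{D_m^c})\cdot A$. Letting $m\to\infty$ in the Emery topology, we obtain

$$\hat X:=X+(\beta1_{D^c})\cdot A\in\mathscr X^r.$$

By Step 2, the continuous processes $(\beta^-1_{D^c})\cdot A$ and $(\beta^+1_{D^c})\cdot A$ are carried by $\Sigma^+$ and $\Sigma^-$ respectively. Their difference is $X-\hat X$, so $X\in\mathscr X^\sharp$. □

**Lemma 6.4.** *Suppose that $(0,T)$ fails to be tame with probability $p>0$. For every $X^0\in\mathscr X$, there are $Z^m\in\mathscr X-X^0$ such that $\|Z^m\|_u\to0$ and*

$$\liminf_m\|Z^m/l\|_s\ge p/2\qquad\text{for all }l\ge1.$$

**Proof.** The event in question is measurable by Lemma 6.1, and we may take $X^0=0$ by Lemma 4.3.

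If $(0,T)$ is not tame, there is a point $t$ such that all small intervals $(t-\varepsilon,t)$, or all small intervals $(t,t+\varepsilon)$, are singular for both signs. Otherwise, compactness of $[0,T]$ would provide a finite set of cut points.

Fix $m$ and put $n=m^2$. On that side of $t$, we can find disjoint rational intervals $J_1<\dots<J_n$ with $G_n^+(J_i)>3$ for odd $i$ and $G_n^-(J_i)>3$ for even $i$. Take $U^+$ and $U^-$ far enough along the two sequences of Lemma 4.2. With probability at least $p/2$, such intervals then exist with $|B(U^\pm)|$ in place of $G_n^\pm$.

Construct $Z^m\in\mathscr X$ in $n$ successive stages, each ending at $T$ at the latest. During odd stages, follow $U^+$ until $B(Z^m)\ge1/m$. During even stages, follow $U^-$ until $B(Z^m)\le0$. After the last stage, keep $Z^m$ constant.

By (4.2), $B(Z^m)$ is monotone during each stage and stays in $[-1/m,2/m]$. Each stage therefore adds at most $3/m$ to its variation, and

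$$C(Z^m)_T\le|B(Z^m)|_T/n\le3/m.$$

Lemma 4.1(1) gives $\|Z^m-B(Z^m)\|_s\to0$, and hence $\|Z^m\|_u\to0$.

When the intervals $J_i$ exist, induction shows that stage $i$ reaches its target by the right endpoint of $J_i$. Each stage then adds at least $1/m$ to the variation. Thus $P[|B(Z^m)|_T\ge m]\ge p/2$, which proves the lemma. □

**Proof of Theorem 5.1.** (1) This is Theorem 4.1 together with Lemma 6.3.

(2) Let $p$ be as in Lemma 6.4. For $l\ge1$, let $\mathscr K_l$ be the ucp closure of

$$\{X\in\overline{\mathscr X}\cap\mathscr S:\|X/l\|_s\le p/8\}.$$

These sets cover $\overline{\mathscr X}\cap\mathscr S$. By lower semicontinuity, every semimartingale in $\mathscr K_l$ satisfies the same bound. Suppose that $\mathscr K_l$ has nonempty interior in $\overline{\mathscr X}$. This interior contains some $X^0\in\mathscr X$, and hence $X^0+Z^m$ for large $m$. Then $\|Z^m/l\|_s\le p/4$, contradicting Lemma 6.4. So each $\mathscr K_l$ is nowhere dense.

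(3) *Necessary condition.* Let $X\in\overline{\mathscr X}$. Property (a) is clear. For (b), consider

$$\mathscr Y=\{Y^\tau-Y^\sigma:Y\in\mathscr X\}\subset\mathscr X.$$

This family satisfies (SW) and (CP). Its penalized upper variations are bounded by those of $\mathscr X$, and they vanish on $(0,\sigma)$ and $(\tau,T)$. So $(0,T)$ is a.s. tame for $\mathscr Y$. By (1),

$$X^\tau-X^\sigma\in\overline{\mathscr Y}=\mathscr Y^\sharp\subset\mathscr X^\sharp.$$

*Sufficient condition.* Let $X$ satisfy (a) and (b), and fix $\varepsilon>0$. Choose $Y\in\mathscr X$ with $P[(\Delta X-\Delta Y)^*>\varepsilon]\le\varepsilon$. Since $X-Y$ is RCLL, there is a deterministic grid $(t_i)$ such that, with probability at least $1-2\varepsilon$, the oscillation of $X-Y$ on every closed cell is at most $2\varepsilon$.

By Lemma 6.1, there are stopping times $\sigma_i\in[t_i,t_{i+1}]$ with two properties. Each $(t_i,\sigma_i)$ is a.s. tame. With probability at least $1-\varepsilon$, we have $\sigma_i=t_{i+1}$ for every tame cell. Put $D=\bigcup_i(t_i,\sigma_i]$ and define the elementary integrals

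$$X^0=1_D\cdot X+1_{D^c}\cdot Y,\qquad\Phi=X-X^0=1_{D^c}\cdot(X-Y).$$

By (b) and Theorem 4.1, each $X^{\sigma_i}-X^{t_i}$ lies in $\overline{\mathscr X}$. Switching at finitely many given stopping times is ucp-continuous, so it preserves $\overline{\mathscr X}$. Hence $X^0\in\overline{\mathscr X}$.

The process $\Phi$ is constant on each cell with $\sigma_i=t_{i+1}$, and a cell which is not tame is singular for both signs. In the notation of Lemma 4.5, we therefore have $P[\Gamma]\ge1-\varepsilon$ and $P[w>2\varepsilon]\le2\varepsilon$. That lemma, with $\delta=\varepsilon$, provides $X^1\in\mathscr X$ such that

$$P[(X-X^1)^*>5\varepsilon]\le4\varepsilon.$$

Since $\varepsilon$ is arbitrary, $X\in\overline{\mathscr X}$. □
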